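# Nearly optimal complexity of a gradient method with short random retards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai and Borwein (BB) method is steepest descent with a stepsize that is one iteration old. In the worst case both methods need a number of iterations proportional to the condition number $\kappa$. We study a randomized method of the same family, which shortens the Cauchy step by a random factor close to one and keeps it for a random number of iterations. For every $\varepsilon>0$ and suitable parameters, it reduces the gradient by a factor $\theta$ within $O(\kappa^{1/2+\varepsilon}\log(2/\theta))$ iterations in expectation. This holds in exact arithmetic for every strictly convex quadratic, every dimension and every starting point. The retards are of size $\kappa^{o(1)}$ and are drawn independently of the iterates. The parameters depend only on $\varepsilon$ and an upper bound for $\log\kappa$.

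*Keywords*: gradient method with retards; Barzilai and Borwein method; iteration complexity; $R$-linear convergence; strictly convex quadratic.

## 1. Introduction

We are concerned with the problem

$$\min f(x)=\tfrac12x^TAx-b^Tx,\qquad x\in R^n, \tag{1.1}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Put $\kappa=\lambda_n/\lambda_1$, $g_k=\nabla f(x_k)$ and $a(g)=g^TAg/g^Tg$. A gradient method reads

$$x_{k+1}=x_k-\alpha_k^{-1}g_k. \tag{1.2}$$

Steepest descent takes $\alpha_k=a(g_k)$, and the method of Barzilai & Borwein (1988) takes $\alpha_k=a(g_{k-1})$. The gradient methods with retards of Friedlander *et al.* (1999) allow older quotients, chosen for example cyclically or at random. Experiments suggest that retards bring the iteration count down from order $\kappa$ to roughly order $\sqrt\kappa$; see van den Doel & Ascher (2012).

Raydan (1993) proved that the BB method converges, and Dai & Liao (2002) proved that it converges $R$-linearly. The latter paper notes that its analysis extends to other retards, and ends by asking for theoretical evidence of an advantage over steepest descent. Li & Sun (2021) obtained the factor $1-1/\kappa$. Yang & Yuan (2026) then showed that the worst asymptotic factor is exactly $(\kappa-1)/(\kappa+1)$, as for steepest descent. Superlinear convergence occurs when the dimension is small relative to the retard (Barzilai & Borwein, 1988; Dai & Fletcher, 2005; Gu, 2026). For the BB method it fails on open sets of problems as soon as $n\ge4$ (Li *et al.*, 2026).

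The order $\sqrt\kappa$ can be reached by prescribing the distribution of the stepsizes. One may use Chebyshev nodes (Young, 1953), or the arcsine law on a known or estimated spectral interval (Zhigljavsky *et al.*, 2013; Altschuler & Parrilo, 2024). These results do not tell us whether old Rayleigh quotients produce such an acceleration by themselves. We prove that they do for the following method, whose parameters are $\delta>0$ and two positive integers $m$ and $L$.

**Method R.** Repeat the following cycle.

1. Compute $a=a(g)$ for the current gradient $g$.
2. Independently of each other and of the past, draw $u$ uniformly from $[\delta,2\delta]$ and draw $t\in\{1,\dots,mL\}$ with $\mathbb P(t=i)$ proportional to $(1-1/m)^i$.
3. Take $t$ steps (1.2) with $\alpha_k=ae^u$.

This is cyclic steepest descent with random cycle lengths, combined with a small random relaxation in the spirit of Raydan & Svaiter (2002). It stores one stepsize and performs no test on it.

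Fix $\varepsilon\in(0,\frac12)$ and a sufficiently small $\delta$. Suppose that $L\ge\log\kappa$, that $L$ exceeds a constant, and that $m\ge\exp(L^\varepsilon)$. We show in Section 2 that the expected number of steps needed to reduce the gradient by a factor $\theta$ is at most

$$C\kappa^{1/2+\varepsilon}\bigl(m+\log(1/\theta)\bigr), \tag{1.3}$$

where $C$ depends only on $\varepsilon$ and $\delta$. With the smallest admissible $L$ and $m$, every retard is below $mL=\kappa^{o(1)}$. By the classical Chebyshev lower bound for Krylov methods, the exponent $\frac12$ cannot be lowered. The result does not cover the BB method itself, for which such a worst-case bound is false. Its other limitations are discussed in Section 3.

## 2. Convergence analysis

The proof has three parts. First, cycles whose quotient is close to a dominant eigenvalue of the gradient reduce it at nearly the optimal speed. Second, a quotient can be far from such an eigenvalue only if separated parts of the spectrum have comparable weights. Such ties are improbable at a given scale, provided that the method is efficient at the higher scales. Third, an induction that descends from $\lambda_n$ to $\lambda_1$ combines these two facts.

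We fix $\varepsilon\in(0,\frac12)$ and $0<\delta\le\delta_0$, where $\delta_0=\delta_0(\varepsilon)\le\frac1{10}$ is chosen in Lemma 2.3. Set

$$\rho=\tfrac12+\varepsilon,\quad \rho_0=\tfrac12+\tfrac\varepsilon2,\quad \zeta=\tfrac\varepsilon4,\quad h=\tfrac\delta{10},\quad M=L^\varepsilon,\quad X=mL^4,\quad W=me^{-M/2}.$$

Positive constants $c,C$ depend only on $\varepsilon$ and $\delta$. A constant $\Lambda=\Lambda(\varepsilon,\delta)\ge3$ is chosen in Lemma 2.8, and constants $c',C'$ may also depend on $\Lambda$. We assume throughout that

$$L\ge\max\{L_0,\log\kappa\},\qquad m\ge e^M, \tag{2.1}$$

where $L_0$ is chosen last and is sufficiently large. In particular, $W\ge L$.

The probabilities $\mathbb P(t=i)$ are nonincreasing in $i$ and at most $2/m$. Moreover, $\mathbb P(t\ge m)\ge\frac13$, $\mathbb Et\le m$ and $\mathbb Ee^{t/2m}\le C$.

Cycles are numbered by $s=0,1,\dots$. Cycle $s$ starts from the gradient $g^s$ and uses $a_s=a(g^s)$, $u_s$ and $t_s$. The $g^s$ form a Markov chain, so an estimate for an arbitrary $g^0$ may be applied at any stopping time. We also use Wald's identity freely. If $g^0\ne0$, then almost surely every $g^s$ is nonzero.

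Let $z_s=\log\|g^s\|_2$, and let $z_s(\lambda)$ be the logarithm of the norm of the part of $g^s$ belonging to eigenvalues at most $\lambda$. Markov's inequality gives

$$z_s\le z_s(\tfrac32a_s)+1. \tag{2.2}$$

During cycle $s$, no component with eigenvalue at most $2a_s$ grows, and for every $\lambda$,

$$z_{s+1}(\lambda)\le z_s(\lambda)+t_s\log^+(\lambda/a_s). \tag{2.3}$$

Our first lemma adapts the upward induction through the spectrum used by Dai & Liao (2002).

**LEMMA 2.1** Suppose that $a_i\ge\nu$ for $s\le i<s'$. Let $T(\lambda)$ be the largest length of those of these cycles that have $a_i\le\lambda$, or zero if there are none. Then

$$z_{s'}(\lambda)\le z_s+4T(\lambda)\log^2(e\lambda/\nu)\qquad(\lambda\ge\nu).$$

In particular, $z_{s'}\le z_s+X$ whenever $s\le s'$.

*Proof.* Let $N(\lambda)=\max_{s\le i\le s'}(z_i(\lambda)-z_s)^+$, which vanishes for $\lambda\le2\nu$. If $z_{i+1}(\lambda)>z_i(\lambda)$, then $a_i<\lambda/2$. By (2.2) and (2.3), in this case

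$$z_{i+1}(\lambda)\le z_i(\tfrac34\lambda)+1+t_i\log(\lambda/\nu).$$

Hence $N(\lambda)\le N(\frac34\lambda)+T(\lambda)\log(e\lambda/\nu)$. At most $4\log(e\lambda/\nu)$ iterations of this inequality give the first claim. For the second, take $\nu=\lambda_1$ and $\lambda=\lambda_n$. □

Put $\beta_j=e^{jh}$ and call $(\beta_j,\beta_{j+1}]$ *cell* $j$. At most $CL$ cells contain eigenvalues. Let $w_s(j)$ be the logarithm of the norm of the part of $g^s$ in cell $j$. The effect of a step on the cells will be bounded by the kernel

$$K(i)=hi^++\log\bigl(1-e^{-h|i|-3\delta}\bigr),\qquad i\in\mathbb Z.$$

**LEMMA 2.2** There are numbers $q_j=q_{-j}\ge0$, with $q_1>0$ and $\sum|j|q_j<\infty$, such that the operator

$$\mathcal Dv(i)=\sum_jq_j\bigl(v(i+j)-v(i)\bigr)$$

satisfies $\mathcal DK=1_{\{0\}}$. If $v$ is bounded and $\mathcal Dv\le0$ except at a point $p$, then $v\ge v(p)$ everywhere.

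*Proof.* Let $Sv(i)=\frac12(v(i-1)+v(i+1))$. Expanding the logarithm in $K$ shows that $(S-I)K$ has the Fourier transform $(1-\xi)F(\xi)$, where $\xi$ is the cosine of the frequency and

$$F(\xi)=\frac{h}{2(1-\xi)}+\sum_{k\ge1}\frac{e^{-3k\delta}}k\,\frac{\tanh kh}{1-\xi/\cosh kh}.$$

The Taylor coefficients of $F$ are positive and log-convex. The theorem of Kaluza (1928) states that the reciprocal of such a series has nonpositive coefficients after the constant term. Since $(1-\xi)F(\xi)\to h/2$ as $\xi\uparrow1$, it follows that

$$1/F(\xi)=\sum_{l\ge1}c_l(1-\xi^l),\qquad c_l\ge0,\quad c_1>0,\quad \sum lc_l=2/h.$$

Define $\mathcal D=\sum c_l(S^l-I)$. Then $\mathcal DK=\sum c_l(I+\dots+S^{l-1})(S-I)K$ has Fourier transform $1$, as required.

The function $\tilde K(i)=K(i)-hi/2$ tends to $+\infty$ in both directions and satisfies $\mathcal D\tilde K=1_{\{0\}}$. Thus $v+\eta\tilde K(\cdot-p)$ attains its minimum for each $\eta>0$. If $i\ne p$ is a minimizer, then so are $i\pm1$, because $\mathcal D$ of this function is nonpositive at $i$. Therefore $p$ is a minimizer. Now let $\eta\to0$. □

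We call cycle $s$ *accurate* if a cell $p$ of largest norm carries at least one tenth of $\|g^s\|_2^2$ and satisfies $|\log(a_s/\beta_p)|\le9h$. Then $\alpha=a_se^{u_s}$ lies in $[\beta_{p+1},e^{3\delta}\beta_p]$. Considering $\lambda\le\alpha$ and $\lambda>\alpha$ separately, we find that $\log|1-\lambda/\alpha|\le K(j-p)$ for $\lambda$ in cell $j$. Hence

$$w_{s+1}(j)\le w_s(j)+t_sK(j-p). \tag{2.4}$$

Accurate cycles place zeros of the residual polynomial where the residual is largest, as Leja points do (Reichel, 1991). The next lemma quantifies the benefit.

**LEMMA 2.3** Let $s_1<\dots<s_k$ be accurate cycles with quotients in $(\nu/\Lambda,\nu]$ and lengths at most $T$. Suppose that all other cycles between them have quotients above $\nu$. Then

$$z_{s_k}\le z_{s_1}-c\Lambda^{-\rho_0}\sum_{i<k}t_{s_i}+CT\log^2\Lambda.$$

*Proof.* Let $\mathcal N=\{j:\nu/(2\Lambda)\le\beta_j\le\frac32\nu\}$ and $J=\max\mathcal N$. We first construct a comparison function. By Fatou's lemma, applied to the logarithmic part of $K$,

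$$\limsup_{\delta\to0}\;h\sum_lK(l)e^{-\rho_0hl}\le\int_{-\infty}^\infty\log|1-e^x|\,e^{-\rho_0x}dx=\frac\pi{\rho_0}\cot\pi\rho_0<0.$$

Choose $\delta_0$ so that the sum is negative for $\delta\le\delta_0$. Then

$$\sum_jK(i-j)e^{\rho_0h(j-J)}=-ce^{\rho_0h(i-J)}.$$

For $i\le J<j$, concavity of the logarithm gives $K(i-j)\ge e^{-h(j-J)}K(i-J)$. We may therefore move the weight of each $j>J$ to $J$, multiplying it by $e^{-h(j-J)}$, without increasing the sum. The total weight is then a finite constant. After normalization we obtain probabilities $\pi_j$ with finite first moment such that

$$V(i):=\sum_j\pi_jK(i-j)\le-G\quad(i\in\mathcal N),\qquad G=c\Lambda^{-\rho_0}.$$

Let $p_i\in\mathcal N$ be the cell that makes $s_i$ accurate. Define bounded functions on $\mathbb Z$ by $U_1\equiv z_{s_1}$ and

$$U_{i+1}=\min\{U_i,U_i(p_i)\}+t_{s_i}\bigl(K(\cdot-p_i)-V-G\bigr).$$

Then $w_{s_i}\le U_i$ on $\mathcal N$. Indeed, the truncation preserves this inequality because $p_i$ has the largest norm. Cycle $s_i$ is covered by (2.4), and the other cycles increase no component in $\mathcal N$. Furthermore,

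$$U_k(-\infty)\le z_{s_1}-G\sum_{i<k}t_{s_i}. \tag{2.5}$$

The truncated function $v=\min\{U_i,U_i(p_i)\}$ satisfies $\mathcal Dv\le(\mathcal DU_i)^+$ and $\mathcal Dv(p_i)\le0$. Since $\mathcal DV\ge0$, induction gives $\mathcal DU_i\le T1_{\mathcal N}$. So Lemma 2.2 applies, with $p=p_k$, to

$$U_k-T\sum_{j\in\mathcal N}\bigl(K(\cdot-j)-K(\cdot-p)\bigr).$$

Comparing its values at $p$ and at $-\infty$, we get

$$U_k(p)\le U_k(-\infty)+T\sum_{j\in\mathcal N}\bigl(K(p-j)-K(0)\bigr)\le U_k(-\infty)+CT\log^2\Lambda.$$

Finally, $z_{s_k}\le w_{s_k}(p)+2\le U_k(p)+2$, and (2.5) completes the proof. □

We turn to ties, which we detect by means of

$$H_s(j)=w_s(j)-z_s(\beta_{j-7}).$$

This is taken to be $-\infty$ if the gradient has no part in cell $j$. A step with $\alpha\ge\beta_{j+1}$ cannot increase $H(j)$, because $|1-\lambda/\alpha|$ decreases on $(0,\alpha]$. If $a_s>3\beta_j$ and $H_s(j)$ is finite, comparison of the extreme multipliers shows that each step of cycle $s$ decreases $H(j)$ by an amount in

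$$[\,h\beta_j/a_s,\ 2\beta_j/a_s\,]. \tag{2.6}$$

**LEMMA 2.4** Let $\mu=m\min\{1,\beta_j/a_0\}$ and $v\ge L$. Then

$$\mathbb P\bigl(|H_1(j)|\le v\bigr)\le CL\sqrt{v/\mu}.$$

*Proof.* We may assume that $v\le\mu$. If $|H_1(j)|\le v$, then $|w_1(j)-w_1(i)|\le2v$ for one of at most $CL$ occupied cells $i\le j-8$. Fix such an $i$. Divide $[\delta,2\delta]$ into ten intervals of length $h$, and condition on the one containing $u_0$. For $\lambda$ in cell $i$ and $\lambda'$ in cell $j$, put $\psi=|\lambda'-\alpha|/|\lambda-\alpha|$. There are three cases.

(a) All possible $\alpha$ are at least $\beta_{j-2}$. If $\alpha\ge\lambda'$, then $\psi\le1-(\lambda'-\lambda)/\alpha$. Otherwise, $\psi\le(e^{3h}-1)/(1-e^{-5h})<\frac23$. So each step decreases $w(j)-w(i)$ by at least $c\mu/m$.

(b) All possible $\alpha$ are at most $\beta_{i+3}$. If $\alpha\le\lambda$, then $\psi\ge e^{7h}$. Otherwise, $\psi\ge(e^{5h}-1)/(1-e^{-3h})\ge\frac53$. So each step increases $w(j)-w(i)$ by at least $c$.

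In both cases, for given $u_0$, at most $Cvm/\mu$ values of $t_0$ lead to the event in question. Its probability is at most $Cv/\mu$.

(c) In the remaining case, all possible $\alpha$ lie strictly between the two cells. Then $\partial\log\psi/\partial u_0\le-1$, so $w_1(j)-w_1(i)$ decreases in $u_0$ at a rate of at least $t_0$. The probability is at most $\mathbb E\min\{1,4v/(ht_0)\}\le C\sqrt{v/m}$. □

Thus a cycle at the scale of $\beta_j$ is unlikely to end in a tie. However, the cycles that follow it may have much larger quotients, and by (2.6) they could move $H(j)$ into a tie in small increments. To exclude this we need the induction hypothesis. Let

$$\sigma(\nu,\ell)=\min\{s\ge0:\ a_s\le\nu\ \text{ or }\ z_s\le\ell\}.$$

**Property $P(\nu)$.** For every $g^0\ne0$, $\ell\in R$ and $y\ge0$ such that

$$z_0\le\ell+X\qquad\text{and}\qquad z_0(\lambda)\le\ell+y(\lambda/\nu)^\zeta\quad(\lambda\ge\nu), \tag{2.7}$$

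we have

$$\mathbb E\sum_{s<\sigma(\nu,\ell)}(\nu/a_s)^\rho\le\Lambda^\rho(1+y/m). \tag{2.8}$$

Condition (2.7) always holds with $\ell=z_0-m$ and $y=m$. Using this repeatedly, we see that $P(\nu)$ and (2.7) imply

$$\mathbb E\sum_{s<\sigma(\nu,\ell-d)}(\nu/a_s)^\rho\le\Lambda^\rho\Bigl(3+\frac{y+2d}m\Bigr)\qquad(d\ge0). \tag{2.9}$$

Since $\rho<1$, property $P(\nu)$ also gives

$$\mathbb E\sum_{s<\sigma(\nu,\ell)}\nu/a_s\le C'L^4\qquad\text{whenever }z_0\le\ell+2X. \tag{2.10}$$

*In Lemmas 2.5–2.7 we assume that $\nu\ge\Lambda\lambda_1/2$, that $P(\lambda)$ holds for all $\lambda\ge\nu$, and that $z_s\le\ell+2X$ surely for all $s$.*

For a fixed cell $j$, write $H_s=H_s(j)$, $\beta=\beta_j$ and $\bar a=\max\{16\nu,3\beta\}$. Call cycle $s$ *regular* if $a_s>\bar a$ and $z_s>\ell$. The ratio

$$r_s=\frac{H_sa_s}{m\beta}$$

measures how many cycles like cycle $s$ would be needed to bring $H$ to zero.

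**LEMMA 2.5** For each $\eta>0$ there are $n_0$ and $r_*\ge2$, depending only on $\eta,\varepsilon,\delta,\Lambda$, with the following property. Suppose that cycle $0$ is regular and $r_*\le r_0<\infty$. Let $\tau$ be the first cycle that is irregular, or has $r_\tau\le r_0/2$, or has $H_\tau\le4^{-n_0}H_0$. Then

$$\mathbb P(H_\tau\le4^{-n_0}H_0)\le\eta.$$

*Proof.* Write $r=r_0$ and $\nu_i=4^ia_0/2$, so that $\nu_i\ge\nu$. Every cycle $s<\tau$ with $H_s\le4^{-i}H_0$ has $a_s>\nu_i$. By (2.6), treating the last cycle separately,

$$\sum_{s<\tau}\min\{t_s,m\}\,\beta/a_s\le H_0/h+2H_0/r.$$

Therefore

$$\mathbb E\sum_{s<\tau}a_0/a_s\le Cr. \tag{2.11}$$

Let $\langle\cdot\rangle$ denote averaging over the eigenvalues with the normalized squared components of $g^0$, so that $\langle\lambda\rangle=a_0$. By Jensen's inequality,

$$z_s\ge z_0-\sum_{i<s}t_i\bigl\langle\log^-|1-\lambda e^{-u_i}/a_i|\bigr\rangle.$$

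Since $u$ has a bounded density, $\mathbb E\log^-|1-xe^{-u}|\le Cx$ for all $x>0$. With (2.11), this gives

$$\mathbb E\bigl(z_0-\min_{s\le\tau}z_s\bigr)\le Crm. \tag{2.12}$$

Next, put $T_s=t_s(\nu_0/a_s)^{\zeta/2}$. By (2.11), $\mathbb E\sum_{s<\tau}T_s^{2/\zeta}\le Cm^{2/\zeta}r$. Hence, for $\omega>0$,

$$\mathbb P\bigl(\max_{s<\tau}T_s>\omega rm\bigr)\le C\omega^{-2/\zeta}r^{1-2/\zeta}. \tag{2.13}$$

Let $\gamma=1/(192\Lambda^\rho)$. For $0\le i\le n_0$, let $\sigma_i$ be the first cycle with $H\le4^{-i}H_0$, and let $Z_i=\min_{s\le\sigma_i}z_s$. Let $A_i$ be the event that $\sigma_i\le\tau$ and $T_s\le\omega rm$ for all $s<\sigma_i$. On $A_i$, each cycle before $\sigma_i$ has decreased $H$ by at most $4\omega H_0$. Also, Lemma 2.1, applied from the cycle where $Z_i$ is attained, gives

$$z_{\sigma_i}\le Z_i+X,\qquad z_{\sigma_i}(\lambda)\le Z_i+C\omega rm(\lambda/\nu_0)^\zeta\quad(\lambda\ge\nu_0).$$

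Choose $\omega$ small in terms of $n_0$ and $\gamma$. Then on $A_i$ we have $H_{\sigma_i}\ge\frac124^{-i}H_0$, and (2.7) holds at cycle $\sigma_i$ with threshold $\nu_i$, level $Z_i$ and $y=\gamma rm$.

If $A_{i+1}$ occurs, the cycles $\sigma_i\le s<\sigma_{i+1}$ have $a_s>\nu_i$, and together they decrease $H$ by at least $4^{-i-1}H_0$. By (2.6), they satisfy

$$\sum t_s\nu_i/a_s\ge rm/16.$$

Consider the same sum, started at $\sigma_i$ and stopped as soon as $a_s\le\nu_i$ or $z_s\le Z_i-\gamma rm$. For $r\ge1/\gamma$, (2.9) bounds its conditional expectation on $A_i$ by $6\Lambda^\rho\gamma rm=rm/32$. Markov's inequality now yields

$$\mathbb P(A_{i+1})\le\tfrac12\mathbb P(A_i)+\mathbb P\bigl(A_{i+1}\cap\{Z_{i+1}\le Z_i-\gamma rm\}\bigr).$$

By (2.12), the last terms sum to at most $C/\gamma$. The events $A_i$ decrease, so $\mathbb P(A_{n_0})\le C'/n_0$. Choose $n_0$ to make this at most $\eta/2$, and then $r_*\ge1/\gamma$ to make (2.13) at most $\eta/2$. □

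**LEMMA 2.6** Suppose that $m\min\{1,\beta/a_0\}\ge RW$, where $\log R\ge\frac12M^{1/5}$. Let $\tau$ be the first irregular cycle after cycle $0$. Then

$$\mathbb P\bigl(|H_s|\le W\text{ for some }1\le s\le\tau\bigr)\le\exp\bigl(-(M^{-1/10}\log R)^{1/3}\bigr).$$

*Proof.* Take $n_0$ and $r_*$ from Lemma 2.5, with $\eta$ defined by $(1-\eta)^5=2^{-\varepsilon/20}$. Note that $H$ does not increase between cycles $1$ and $\tau$. We establish two facts about this period.

(i) Suppose that a cycle starts with $H=H'\ge L^{11n_0}W$. Then, with probability at least $M^{-1/10}$, no cycle from then up to $\tau$ starts with $H\in[-W,L^{-11n_0}H']$.

To see this, we may assume that $H'$ is finite. Apply (2.10) with the threshold $\max\{\bar a,L^5m\beta/H'\}$. By (2.6), the expected decrease of $H$ up to the corresponding stopping time is at most $C'H'/L$. So, with probability at least $\frac12$, we reach either $\tau$ or a cycle of ratio at most $L^5$ while $H\ge H'/2$.

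Now apply Lemma 2.5 at most $5\log_2L$ times. With probability at least $L^{-\varepsilon/20}$, we reach either $\tau$ or a regular cycle of ratio below $r_*$ while $H>L^{-11n_0}H'$. In the latter case the cycle has length at least $3r_*m/h$ with probability at least $c'$. By (2.6), it then takes $H$ below $-W$. Since $\frac12c'L^{-\varepsilon/20}\ge M^{-1/10}$, fact (i) follows.

(ii) Let $Q\ge4$, $v\ge QW$ and $H_1>v$. The probability that a regular cycle before $\tau$ takes $H$ from above $v$ into $[-v/Q,v/Q]$ is at most $C/Q$.

Indeed, consider a regular cycle starting with $H_s>v$, and fix $u_s$. By (2.6), at most $3va_s/(Qh\beta)$ values of $t_s$ lead into $[-v/Q,v/Q]$. They are preceded by at least $va_s/(4\beta)$ values leading into $(v/Q,v]$. Since $\mathbb P(t=i)$ is nonincreasing, the former outcome has at most $C/Q$ times the probability that $H_{s+1}\le v$. Only one cycle can cross $v$, so summation over $s$ proves (ii).

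Now put

$$x=2(M^{-1/10}\log R)^{1/3},\qquad Q=e^x,\qquad k=\lceil xM^{1/10}\rceil.$$

Then $x\ge M^{1/30}$. For large $L$ it follows that $Q\ge L^{11n_0}$, $k\le2x^4$ and $Q^{2k}\le\sqrt R$. By Lemma 2.4, $|H_1|\le\sqrt R\,W$ has probability at most $CLR^{-1/4}$. If $H_1<-\sqrt R\,W$, the event in the lemma cannot occur.

If $H_1>\sqrt R\,W$, the event requires $H$ to cross the levels $v_i=Q^{2i}W$ for $i=k,\dots,1$. By (ii), except with probability $Ck/Q$, each of these crossings must end in $(v_i/Q,v_i]$. From there, by (i), the probability of ever starting a cycle in $[-W,v_{i-1}]$ is at most $1-M^{-1/10}$. The total probability is therefore at most

$$CLR^{-1/4}+Ck/Q+(1-M^{-1/10})^k\le e^{-x/2}.\qquad\square$$

A tie with a cell far above $\nu$ can also spoil a quotient near $\nu$. The cycles at such high scales are too numerous for a union bound. The next proof selects the few that matter.

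**LEMMA 2.7** Suppose that $a_0\le16\nu$. Let $\sigma$ be the first cycle after cycle $0$ with $a_\sigma\le16\nu$ or $z_\sigma\le\ell$. Then

$$\mathbb P\bigl(\nu/\Lambda<a_\sigma\le\nu\text{ and cycle }\sigma\text{ is not accurate}\bigr)\le\exp(-M^{1/40}).$$

*Proof.* Let $j_0$ be the least index with $\beta_{j_0}\ge4\nu$. Define the *front*

$$\phi_s=\min\{j\ge j_0:\ H_s(j)\ge-W\},$$

with $\phi_s=\infty$ if there is no such $j$. A *failure* occurs at $s\in[1,\sigma]$ if $\phi_s<\infty$ and $H_s(\phi_s)\le W$. We first show that failures are improbable. In Steps 1 and 2, we consider only cycles $1\le s<\sigma$ that precede the first failure.

*Step 1: the front does not move down.* A cell with $H_s(j)<-W$ carries at most the fraction $e^{-2W}$ of $\|g^s\|_2^2$. As $W\ge L\ge\log\kappa$, all such cells together contribute at most $CLe^{-L}\lambda_1$ to $a_s$. Hence $a_s>16\nu$ implies that $\phi=\phi_s$ is finite, and then $H_s(\phi)>W$.

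If $\phi\ge j_0+7$, the eigenvalues up to $\beta_\phi$ carry at most the fraction $2e^{-2W}$, so $a_s\ge(1-2e^{-2W})\beta_\phi$. If $\phi<j_0+7$, then $a_s>16\nu>\beta_\phi$. In both cases $a_se^{u_s}\ge\beta_\phi$. Thus no $H(j)$ with $j<\phi$ increases, and $\phi_{s+1}\ge\phi_s$. By case (a) in the proof of Lemma 2.4, $H(\phi)$ does not increase either.

Once $\phi_s\ge i$, all quotients under consideration exceed $\max\{16\nu,\beta_i/2\}$. So (2.10) gives, for $B\ge1$,

$$\mathbb E\,\#\{s:\ \phi_s\ge i,\ a_s\le B\beta_i\}\le C'BL^4. \tag{2.14}$$

*Step 2: few cycles can move the front.* Call a cycle with $\phi_s=i$ *active* if

$$a_s\le3\beta_i\qquad\text{or}\qquad H_s(i)\le2mL\beta_i/a_s.$$

By (2.6), only an active cycle can move the front. Since $H_s(i)>W$, every active cycle satisfies

$$a_s\le2mL\beta_i/W. \tag{2.15}$$

For given $i$, the active cycles with $a_s\le3\beta_i$ are counted by (2.14). Each of the others starts with $W<H_s(i)\le mL$. With probability at least $\frac13$ it has $t_s\ge m$, and then $H_{s+1}(i)\le(1-h/(2L))H_s(i)$. Their expected number is thus at most $CL\log(mL/W)\le CL^2$. Summing over $i$, we find that the expected number of active cycles is at most $C'L^5$.

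*Step 3: failures are improbable.* Fix $j\ge j_0$. Put $B=\exp(M^{1/5})$, and let $j'$ be the largest index with $\beta_{j'}\le\beta_j/B$. The following cycles are called *sources*:

- cycle $0$;
- the cycles considered above with $\phi_s\ge j'$ and $a_s\le3\beta_j$;
- the active cycles with $\phi_s<j'$.

Whether a cycle is a source is known at its start.

Suppose that the first failure occurs with front $j$, and consider the last source before it. Every cycle between this source and the failure has $\phi_s\ge j'$, because a cycle that moves the front to $j'$ or beyond is a source. These intermediate cycles are not sources, so they are regular for cell $j$. The event of Lemma 2.6 therefore occurs for that last source.

For sources of the first two kinds, Lemma 2.6 applies with $\log R=M/3$ and gives a probability of at most $\exp(-M^{1/4})$. For the third kind, (2.15) allows $R=B/(2L)$ and gives at most $\exp(-\frac12M^{1/30})$. Using (2.14) and Step 2, and summing over $j$, we bound the probability of a failure by

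$$C'L^5\exp(M^{1/5}-M^{1/4})+C'L^6\exp(-\tfrac12M^{1/30}).$$

*Step 4: accuracy.* For the cells $j<j_0$ with $\beta_j\ge\nu/(2\Lambda)$, apply Lemma 2.6 at cycle $0$ with $\log R=M/3$. Here $\tau=\sigma$. Together with Step 3, this shows that, except with probability $\exp(-M^{1/40})$, there is no failure and all these cells have $|H_\sigma(j)|>W$. Assume this, and assume that $\nu/\Lambda<a_\sigma\le\nu$.

A finite front $\phi$ at cycle $\sigma$ would give $a_\sigma\ge(1-e^{-2W})\beta_{\phi-7}>\nu$. Hence $\phi_\sigma=\infty$. Since $a_\sigma>\nu/\Lambda$, some cell with $\beta_j\ge\nu/(2\Lambda)$ has $H_\sigma(j)\ge-W$. The largest such $j$ has $H_\sigma(j)>W$. So all but the fraction $CLe^{-2W}$ of $\|g^\sigma\|_2^2$ lies in the eight cells $j-7,\dots,j$. It follows that $\beta_{j-8}\le a_\sigma\le\beta_{j+2}$, and the heaviest of these eight cells makes cycle $\sigma$ accurate. □

We can now carry out the induction.

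**LEMMA 2.8** For a suitable $\Lambda=\Lambda(\varepsilon,\delta)$, property $P(\nu)$ holds for every $\nu\ge\lambda_1/2$.

*Proof.* For $\nu\ge\lambda_n$ the sum in (2.8) is empty. It therefore suffices to deduce $P(\nu/\Lambda)$ when $\nu/\Lambda\ge\lambda_1/2$ and $P(\lambda)$ holds for all $\lambda\ge\nu$.

Assume (2.7) with threshold $\nu/\Lambda$, and put $\sigma=\sigma(\nu/\Lambda,\ell)$. By Lemma 2.1, $z_s\le\ell+2X$ for all $s$. Call a cycle $s<\sigma$ *low* if $a_s\le\nu$. Let $s_1<s_2<\cdots$ be the low cycles, and let $N$ be their number. Cycles with $a_s>\nu$ do not increase $z_s(2\nu)$. Hence (2.2) and (2.3) give

$$z_{s_1}\le\ell+y(2\Lambda)^\zeta+1,\qquad z_{s_{i+1}}\le z_{s_i}+t_{s_i}\log(2\Lambda)+1, \tag{2.16}$$

$$z_{s_{i+1}}\le z_s+1\qquad(s_i<s\le s_{i+1}). \tag{2.17}$$

*The low cycles.* Divide them into runs, starting a run at $s_1$ and at every low cycle that is not accurate. Condition on the start $s$ of a run. Let $N'$ be its number of low cycles and $T$ their largest length. Apply Lemma 2.3 to the run without its first cycle. By (2.16), and since $z>\ell$ before $\sigma$, the total length of these $N'$ cycles is at most

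$$C\Lambda^{\rho_0}\bigl(z_s-\ell+T\log^2\Lambda\bigr).$$

The same holds for every initial segment of the run, so $N'$ is bounded. Moreover, $\mathbb Ee^{T/2m}\le C\,\mathbb EN'$, and thus $\mathbb ET\le2m\log(C\,\mathbb EN')$. Taking expectations and solving for $\mathbb EN'$, we obtain

$$\mathbb EN'\le C\Lambda^{\rho_0}\log^3\Lambda\,\Bigl(1+\frac{z_s-\ell}m\Bigr)\le L^5. \tag{2.18}$$

By (2.10), the expected number of cycles with quotient at most $16\nu$, from one low cycle up to the next or up to $\sigma$, is at most $C'L^4$. Apply Lemma 2.7 at each of them. It follows that a run is succeeded by another with probability at most $L^{10}\exp(-M^{1/40})$. Hence all runs after the first contribute at most $1$ to $\mathbb EN$. By (2.16) and (2.18),

$$\mathbb EN\le C\Lambda^{\rho_0+\zeta}\log^3\Lambda\,(1+y/m). \tag{2.19}$$

*The other cycles.* We estimate their contribution to $\mathbb E\sum(\nu/a_s)^\rho$ by means of $P(\nu)$. Those that are preceded by no low cycle contribute at most $\Lambda^\rho(1+\Lambda^\zeta y/m)$.

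Divide the cycles between $s_i$ and the next low cycle, or $\sigma$, into pieces. The first piece lasts until $z\le z_{s_i}$. Each further piece lasts until $z$ has dropped by $m$ from its value at the start of that piece.

By (2.3), condition (2.7) holds at the start of the first piece with threshold $\nu$, level $z_{s_i}$ and $Ct_{s_i}\log\Lambda$ in place of $y$. So this piece contributes at most $C\Lambda^\rho\log\Lambda$ in expectation. Each further piece contributes at most $2\Lambda^\rho$. By (2.16) and (2.17), the number of further pieces is at most

$$1+\frac{z_{s_i}-z_{s_{i+1}}+t_{s_i}\log(2\Lambda)+1}m,$$

where $z_{s_{N+1}}$ is read as $\ell$. The differences telescope when summed over $i$. So the cycles that are not low contribute at most

$$C\Lambda^\rho\bigl(1+\Lambda^\zeta y/m+\log\Lambda\;\mathbb EN\bigr).$$

For the threshold $\nu/\Lambda$, this contribution is multiplied by $\Lambda^{-\rho}$, and each low cycle contributes at most $1$. Since $\rho_0+\zeta=\rho-\varepsilon/4$, (2.19) yields

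$$\mathbb E\sum_{s<\sigma}\Bigl(\frac{\nu}{\Lambda a_s}\Bigr)^\rho\le C\Lambda^{\rho-\varepsilon/4}\log^4\Lambda\,(1+y/m).$$

This $C$ does not depend on $\Lambda$, because the constants $C'$ have affected only the choice of $L_0$. Choosing $\Lambda$ with $C\log^4\Lambda\le\Lambda^{\varepsilon/4}$ proves $P(\nu/\Lambda)$. □

The main result follows.

**THEOREM 2.9** Let $0<\varepsilon<\frac12$ and $0<\delta\le\delta_0(\varepsilon)$. There are constants $C_0$ and $L_0$, depending only on $\varepsilon$ and $\delta$, with the following property. Apply Method R, in exact arithmetic, to any strictly convex quadratic and from any starting point, with

$$L\ge\max\{L_0,\log\kappa\},\qquad m\ge\exp(L^\varepsilon).$$

For $0<\theta<1$, let $k_\theta$ be the number of steps taken until $\|g_k\|_2\le\theta\|g_1\|_2$ for the first time. Then

$$\mathbb Ek_\theta\le C_0\,\kappa^{1/2+\varepsilon}\bigl(m+\log(1/\theta)\bigr). \tag{2.20}$$

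Moreover, almost surely,

$$\limsup_{k\to\infty}\|g_k\|_2^{1/k}\le\exp\Bigl(-\frac1{2C_0\,\kappa^{1/2+\varepsilon}}\Bigr). \tag{2.21}$$

*Proof.* We may assume that $g_1\ne0$. Take $\nu=\lambda_1/2$. No quotient is at most $\nu$, and $(\nu/a_s)^\rho\ge(2\kappa)^{-\rho}$. Apply (2.9) with $\ell=z_0$, $y=0$ and $d=\log(1/\theta)$. The expected number of cycles is then at most $(2\kappa\Lambda)^\rho(3+2d/m)$. Since $\mathbb Et\le m$, this gives (2.20).

For (2.21), divide the cycles into rounds, each lasting until $z$ has dropped by $m$. By the estimate just proved, the conditional expected number of steps in a round is at most $2C_0m\kappa^\rho$. By Lemma 2.1 and (2.10), the expected number of cycles remaining in a round is uniformly bounded at each of its cycles. So the lengths of the rounds have uniform exponential tails. The strong law for martingale differences shows that the first $i$ rounds take at most $(2C_0m\kappa^\rho+o(1))\,i$ steps, almost surely. At every step after these rounds, Lemma 2.1 and (2.3) give

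$$\log\|g_k\|_2\le z_0-im+X+mL^2.$$

This proves (2.21). □

With the smallest admissible $L$ and $m$ we have $mL=\kappa^{o(1)}$. Replacing $\varepsilon$ by $\varepsilon/2$ in (2.20) then gives $\mathbb Ek_\theta=O(\kappa^{1/2+\varepsilon}\log(2/\theta))$.

## 3. Some discussions

Theorem 2.9 shows that reusing slightly perturbed Cauchy stepsizes lowers the exponent of the condition number from $1$ to $\frac12+\varepsilon$. For this member of the family of methods with retards, it supplies the evidence that Dai & Liao (2002) asked for. The bound is non-asymptotic and does not involve $n$.

The gain does not come from what a single cycle achieves. Even if $m$ consecutive steps are chosen optimally, as in the conjugate gradient method restarted every $m$ steps, the worst-case iteration count is of order $\kappa/m$ for $m\le\sqrt\kappa$ (Forsythe, 1968). For our cycle lengths this is still $\kappa^{1-o(1)}$. In Method R the gradient itself records which parts of the spectrum have been neglected, and accurate quotients respond to this record. A long step reactivates the high components, an effect called rebound by Zhou *et al.* (2026). Lemma 2.8 bounds the total cost of removing them again.

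Some perturbation of the quotient is needed if every starting point is to be covered. Suppose that $g_1$ has components of equal size for $\lambda_1$ and $\lambda_n$, and no others. Without relaxation, every quotient then equals $(\lambda_1+\lambda_n)/2$, whatever the retards, and the convergence factor is $(\kappa-1)/(\kappa+1)$.

The theorem applies to a preconditioned iteration by a change of variables. It also applies with the second BB quotient $g^TA^2g/g^TAg$ in place of $a(g)$, because $A^{1/2}g_k$ then follows Method R. In that case $\log(1/\theta)$ in (2.20) becomes $\log(\sqrt\kappa/\theta)$.

The result concerns the order of the complexity and is not a practical recommendation. The constants $C_0$ and $L_0$ produced by the proof are very large. A cycle can also amplify the gradient by a factor exponential in its length, so the assumption of exact arithmetic matters. Whether a fixed cycle length already gives an exponent below $1$ is not settled here. Neither is the corresponding question for the unmodified BB method from typical starting points on problems whose eigenvalues fill $[\lambda_1,\lambda_n]$.
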